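\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Optimal Dimension-Free Rate of Best-Response Learning in Deterministic Allocation Mechanisms with Smooth Strongly Concave Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast agents can learn an efficient allocation by playing simultaneous myopic best responses in a mechanism. There are $N\ge2$ agents with quasilinear utilities who divide a fixed stock of $K$ resources. Their private valuations are $\alpha$-strongly concave on $\R^K$ with $L$-Lipschitz gradients, where $\alpha<L$ are known. Let $\kappa=L/\alpha$ and let $\rho_*\in(0,1)$ solve
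\[
(\kappa-1)(1-\rho)^2=\rho\,\min\Big\{4,\ \frac{N(2+\rho)}{N-1}\Big\}.
\]
From a small system of linear matrix inequalities we obtain a quadratic payment function under which the allocation error after $T$ rounds is $O(\rho_*^T)$, uniformly in $K$. Its unique Nash equilibrium is efficient, budget balanced and individually rational. Conversely, if $K$ is large enough in terms of $T$, every deterministic mechanism has worst-case error $\Omega(\rho_*^T)$. This holds for arbitrary message spaces, allocation rules and payments, provided that ties among best responses are broken by a rule that does not depend on the valuations. For $N\ge4$ the optimal rate is strictly slower than that of a coordinator with obedient agents. The same quadratic mechanism converges in mean square when concave satisfaction functions are sampled with bounded gradient variance and growing sample sizes. With exact best responses, its allocations also converge for nonsmooth strongly concave valuations with private convex constraints, whenever a market-clearing price exists.
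\end{abstract}

\noindent\textbf{Keywords:} Mechanism design, resource allocation, best-response dynamics, convergence rate, lower bound.

\section{Introduction}
Power grids, transportation systems and communication networks divide limited resources among users whose valuations are private. An incentive mechanism collects messages from the users and charges payments, so that the Nash equilibria (NE) of the resulting game maximize social welfare. The payments should also sum to zero (budget balance) and leave no user worse off than staying out (individual rationality).

Users who do not know each other's valuations cannot compute an equilibrium, and must find it by repeated play. A mechanism is therefore also asked to be dynamically stable. Every round of play costs time and communication, which raises two questions. How fast can a mechanism be learned? Does a designer who restricts attention to simple payment functions give up any speed?

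Mechanisms in which an agent's price is set by the messages of others go back to Hurwicz \cite{hurwicz} and Walker \cite{walker}. The least message dimension needed for Walrasian implementation was found in \cite{rr}. Jordan \cite{jordan} identified obstacles to stability under general preferences, but stable mechanisms exist for quasilinear ones. Chen \cite{chen} obtains stability for public goods from supermodularity. Healy and Mathevet \cite{hm} make the best-response map a contraction when curvatures are bounded, and use additional messages to balance the budget off equilibrium. Contraction arguments also underlie the network mechanisms of \cite{farhadi,sinha}.

Our starting point is the work of Garjani, Shokri and Kebriaei \cite{gsk}. They propose to select the payment from a quadratic family by solving linear matrix inequalities (LMIs). They also study a damped proximal best-response scheme with sampled valuations, assuming that the proximal response map is nonexpansive. To our knowledge, none of these works identifies the best rate attainable by a mechanism, or proves a limit on the rate that holds for all deterministic mechanisms. Table~\ref{tab:rel} summarizes the comparison.

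\begin{table}[ht]
\centering\small
\caption{Stability results for allocation mechanisms.}\label{tab:rel}
\begin{tabular}{|l|l|l|c|}
\hline
\textbf{Study}&\textbf{Learning rule}&\textbf{Basis of convergence}&\textbf{Optimal rate}\\\hline
\cite{chen}&adaptive dynamics&supermodularity&$\times$\\\hline
\cite{hm,farhadi,sinha}&best response and variants&contraction&$\times$\\\hline
\cite{gsk}&damped proximal best response&assumed nonexpansiveness&$\times$\\\hline
This paper&best response&Lyapunov function&\checkmark\\\hline
\end{tabular}
\end{table}

Sharp rates are known in optimization, where incentives play no role. For smooth strongly convex minimization with condition number $\kappa$, the triple momentum method \cite{tm} has rate $1-1/\sqrt\kappa$. Drori and Taylor \cite{dt} show that no deterministic first-order method is faster in high dimension. Such methods can be analyzed and designed with Zames--Falb multipliers \cite{zf,lrp,se}. For proximal oracles, Woodworth and Srebro \cite{ws} give lower bounds of the right order, and sharp rates for Peaceman--Rachford splitting appear in \cite{gb,br}.

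A mechanism is subject to a restriction that these algorithms are not. The choices available to an agent are determined by the messages of the \emph{other} agents. Its own last decision can reach it only through someone else, one round later. We determine the exact effect of this restriction on the rate. Our contributions are the following.
\begin{itemize}
\item \textbf{An accelerated quadratic mechanism.} For smooth strongly concave valuations on $\R^K$ with known curvature bounds and fully allocated resources, we give a payment function under which plain best response converges at an explicit rate $\rho_*$. For large $\kappa$, accuracy improves by a factor $e$ every $O(\sqrt\kappa)$ rounds. The NE is unique, efficient, budget balanced and individually rational. For $N\ge4$ the budget can be balanced at every message profile.
\item \textbf{A matching lower bound.} With sufficiently many resources and valuation-independent tie-breaking, no deterministic mechanism improves on this error by more than a constant factor. No convexity, continuity or measurability of the mechanism is assumed. In this sense, the restriction to quadratic payments and LMIs proposed in \cite{gsk} loses nothing.
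\item \textbf{Stochastic dynamic stability.} In the smooth setting, the mechanism converges in mean square when agents use growing samples of concave satisfaction functions with bounded gradient variance. No damping or nonexpansiveness assumption is needed. Under exact best response, allocations still converge if smoothness fails or agents have private convex constraints, provided a market-clearing price exists.
\end{itemize}

\section{Problem Formulation}
\subsection{Resource allocation network}
Let $\mathcal N=\{1,\dots,N\}$, with $N\ge2$. A stock of $K$ resources is split into endowments, and $x_n\in\R^K$ is the amount that agent $n$ receives in excess of its endowment. The agent has a private valuation $V_n$. The manager wants to solve
\begin{equation}\label{eq:prob}
\max_x\ \sum_{n\in\mathcal N}V_n(x_n)\qquad\text{s.t.}\qquad\sum_{n\in\mathcal N}x_n=0 .
\end{equation}
Thus the whole stock is allocated, as in the model of \cite{gsk} when its capacity constraints bind. Local constraints are expressed by letting $V_n$ take the value $-\infty$. We write $\partial V_n$ for the superdifferential. Fix $0<\alpha<L$ and put $\kappa=L/\alpha$.

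\begin{assumption}\label{as:1}
Each $V_n:\R^K\to\R\cup\{-\infty\}$ is upper semicontinuous and $\alpha$-strongly concave, with $V_n(0)=0$. The solution $x^o$ of \eqref{eq:prob} has a market-clearing price, that is, a vector $\lambda^o\in\bigcap_n\partial V_n(x_n^o)$.
\end{assumption}

\begin{assumption}\label{as:2}
Each $V_n$ is finite on $\R^K$ and has an $L$-Lipschitz gradient.
\end{assumption}

Let $\mathcal V$ be the set of $\alpha$-strongly concave functions on $\R^K$ that vanish at $0$ and have an $L$-Lipschitz gradient. Every $V\in\mathcal V^N$ satisfies both assumptions, with a unique $\lambda^o$. The size of such an instance is
\[
D(V):=\|x^o\|+\|\lambda^o\|/\alpha .
\]
Norms are Euclidean. The letters $c$ and $C$ denote positive constants that depend only on $N$ and $\kappa$ and may change from line to line.

\subsection{Incentive mechanism design problem}
\begin{definition}\label{def:mech}
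A \emph{deterministic mechanism} consists of nonempty message sets $\mathcal S_n$, allocation functions $y_n:\mathcal S\to\R^K$, payment functions $t_n:\mathcal S\to\R$, an initial profile $s^0\in\mathcal S:=\prod_n\mathcal S_n$, and tie-breaking rules. A tie-breaking rule for agent $n$ selects one element from each nonempty subset of $\mathcal S_n$. The utility of agent $n$ is
\[
U_n(s)=V_n(y_n(s))-t_n(s).
\]
We require only that $U_n(\cdot,s_{-n})$ attain its maximum for every $V_n\in\mathcal V$ and every $s_{-n}$.
\end{definition}

The \emph{best-response path} is defined by
\begin{equation}\label{eq:br}
s_n^i\in\arg\max_{s_n\in\mathcal S_n}U_n(s_n,s_{-n}^{i-1}),\qquad n\in\mathcal N,\ i\ge1,
\end{equation}
where the element is chosen by the tie-breaking rule. As in \cite{gsk}, the manager seeks five properties.
\begin{enumerate}
\item[P1)] \textbf{Existence and uniqueness:} the game has exactly one NE $s^*$.
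\item[P2)] \textbf{Nash implementation:} $y(s^*)=x^o$.
\item[P3)] \textbf{Budget balance:} $\sum_nt_n(s^*)=0$.
\item[P4)] \textbf{Individual rationality:} $U_n(s^*)\ge V_n(0)=0$ for all $n$.
\item[P5)] \textbf{Dynamic stability:} the path \eqref{eq:br} converges to $s^*$.
\end{enumerate}
To measure the speed in P5, define
\[
\mathcal E_T(K):=\inf_{\text{mechanisms}}\ \sup_{V\in\mathcal V^N,\ D(V)\le1}\ \|y(s^T)-x^o\| .
\]
The infimum ranges over all deterministic mechanisms. They may be tailored to $T$ and need not satisfy P1--P5. With $\upsilon=N/(N-1)$, let
\begin{equation}\label{eq:rho}
q:=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad
\rho_*:=\max\Big\{q,\ \frac{\kappa-1}{\kappa-1+\upsilon+\sqrt{\upsilon(3\kappa-3+\upsilon)}}\Big\}.
\end{equation}
The two entries of the maximum are the points where the increasing functions $4\rho/(1-\rho)^2$ and $\upsilon\rho(2+\rho)/(1-\rho)^2$ equal $\kappa-1$. Hence $\rho_*$ is the unique root in $(0,1)$ of
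\begin{equation}\label{eq:root}
(\kappa-1)(1-\rho)^2=\rho\min\{4,\ \upsilon(2+\rho)\}.
\end{equation}

\begin{theorem}[Optimal rate]\label{thm:main}
There are $c,C>0$, depending only on $N$ and $\kappa$, such that for every $T\ge1$:
\begin{enumerate}
\item[(a)] $\mathcal E_T(K)\le C\rho_*^T$ for every $K$. One mechanism attains this bound for all $T$. It has messages in $\R^{6K}$ and quadratic payments, and satisfies P1--P5 for all $V\in\mathcal V^N$. If $N\ge4$, its payments can be chosen to sum to zero at every profile.
\item[(b)] $\mathcal E_T(K)\ge c\rho_*^T$ whenever $K\ge C\rho_*^{-17T}$.
\end{enumerate}
\end{theorem}
Part (a) is proved in Sections~\ref{sec:pay} and~\ref{sec:stab}, and part (b) in Section~\ref{sec:low}.

\begin{remark}
As is usual in information-based complexity \cite{ny}, the lower bound concerns guarantees that are uniform in the dimension. The dimension it needs is polynomial in the inverse of the accuracy $\rho_*^T$. Definition~\ref{def:mech} excludes lotteries. It also excludes tie-breaking that uses the valuation itself, such as always choosing the truthful report among the many best responses of a direct mechanism.
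\end{remark}

\section{Specification of the payment function}\label{sec:pay}
We first choose the recursion that play should follow, and then construct payments that make it the best-response path.

\subsection{Formulation of LMI conditions}
Matrices of size $N\times N$ act on the agent index of a profile of vectors. Let $\Pi=\mathbf 1\mathbf 1^\top/N$ and $\Pi_\perp=I-\Pi$. Define the convex functions
\begin{equation}\label{eq:h}
h_n(x_n):=-\frac{V_n(x_n)+\frac\alpha2\|x_n\|^2}{L-\alpha},\qquad h(x):=\sum_nh_n(x_n).
\end{equation}
Assumption~\ref{as:2} says that $\nabla h$ is $1$-Lipschitz. We describe a profile of requests $x$ and marginal values by the coordinates
\[
b\in\partial h(x),\qquad a:=x-b .
\]
The corresponding marginal value of agent $n$ is $-\alpha(a_n+\kappa b_n)\in\partial V_n(x_n)$.

Fix a target rate $\rho\in(0,1)$. Let $w$ be the scaled delay on sequences, $(wb)^i=\rho\,b^{i-1}$. We consider the recursions
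\begin{equation}\label{eq:rec}
(I+2w\Theta+w^2)(1-\mu w)\,b+\tau(1-w^2)\,a=0,\qquad\Theta:=\theta\Pi_\perp-\Pi,
\end{equation}
with real parameters $\mu,\theta,\tau$. Writing $\nu:=\mu\rho$, we impose three conditions:
\begin{align}
&\operatorname{diag}(2\Theta-\mu I)=0,\quad\text{that is,}\quad 2(N-1)\theta=2+N\mu;\tag{C1}\\
&\tau=(1-\nu)\frac{1-\rho}{1+\rho},\qquad\kappa(1-\rho)^2=1+2\theta\rho+\rho^2;\tag{C2}\\
&-I\preceq\Theta\preceq I,\qquad0\le\mu\le\rho.\tag{C3}
\end{align}
For fixed $\rho$, these are linear equations and LMIs in $(\mu,\theta,\tau)$. Condition (C1) is the incentive restriction: the equation of agent $n$ in round $i$ does not involve its own decision in round $i-1$. Condition (C3) will give stability. Condition (C2) gives implementation. Indeed, on constant sequences $w$ acts as $\rho$, and after division by $(1-\nu)(1-\rho)^2$ equation \eqref{eq:rec} reads $a+(\Pi+\kappa\Pi_\perp)b=0$. Equivalently,
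\begin{equation}\label{eq:fix}
\Pi x=0,\qquad\Pi_\perp(a+\kappa b)=0 .
\end{equation}
These equations say that the market clears and that marginal values agree.

\begin{remark}
We do not ask for a strongly monotone game. That requirement is condition P1(ii) of \cite{gsk}, and it is incompatible with condition P2(i) there. The latter makes the relevant quadratic form vanish when all prices shift by a common vector.
\end{remark}

\subsection{A feasible solution and its payment function}
From now on, let
\begin{equation}\label{eq:par}
\rho=\rho_*,\qquad\mu=\min\Big\{\rho,\ 2-\frac4N\Big\},\qquad\theta=\frac{2+N\mu}{2(N-1)},\qquad\tau=(1-\nu)\frac{1-\rho}{1+\rho}.
\end{equation}
Then $0<\theta\le1$ and $2(1+\theta)=\upsilon(2+\mu)=\min\{4,\upsilon(2+\rho)\}$. By \eqref{eq:root}, conditions (C1)--(C3) hold. Since $\nu\le\rho^2$, condition (C2) gives $1/\kappa<\tau<1$. Therefore
\[
\gamma:=\frac{\tau L-\alpha}{1-\tau}>0,\qquad\gamma+\alpha=\frac{\tau(L-\alpha)}{1-\tau}.
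\]

Recursion \eqref{eq:rec} has memory, while a mechanism has none. We supply the memory by giving agents an incentive to repeat their neighbors' messages. Penalties of this kind are a standard device \cite{hurwicz,hm,sinha}, and here they serve as delay elements. With indices modulo $N$, agent $n$ sends
\[
s_n=\big(x_n,\ p_n,\ x'_{n-1},\ p'_{n-1},\ p''_{n-2},\ \check p_{n+1}\big)\in\R^{6K}.
\]
The first two entries are a request and a price report. The other four are \emph{echoes}: $x'_m$ repeats $x_m$, both $p'_m$ and $\check p_m$ repeat $p_m$, and $p''_m$ repeats $p'_m$. As in \cite{gsk}, the allocation is $y_n(s)=x_n$, so the market need not clear off equilibrium. The initial profile is $s^0=0$. Define
\begin{equation}\label{eq:pi}
\begin{split}
\pi_n:={}&\frac{\rho(2+\mu)}{(1-\tau)(N-1)}\Big[\sum_{m\ne n}p_m-\nu\check p_{n-1}-\nu\!\!\sum_{m\notin\{n-1,n\}}\!\!p'_m\Big]\\
&+\frac{\mu\rho^3p''_n-\rho^2(1-\mu^2+\tau)p'_n}{1-\tau}-\rho^2(\gamma+\alpha)x'_n .
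\end{split}
\end{equation}
This vector depends only on $s_{-n}$. For $N\ge3$, every entry that appears is sent by another agent. For $N=2$, the entries $\check p_{n-1}$ and $p''_n$ have coefficient zero, because $\mu=\nu=0$. The payment is
\begin{equation}\label{eq:pay}
\begin{split}
t_n(s):={}&\pi_n^\top x_n+\frac\gamma2\big(\|x_n\|^2+\|x'_n\|^2\big)+\|p_n-(\gamma+\alpha)x_n-\pi_n\|^2\\
&+\|x'_{n-1}-x_{n-1}\|^2+\|p'_{n-1}-p_{n-1}\|^2+\|p''_{n-2}-p'_{n-2}\|^2+\|\check p_{n+1}-p_{n+1}\|^2 .
\end{split}
\end{equation}
To respond, an agent needs only the aggregate $\pi_n$ and four vectors from its two neighbors.

Under Assumption~\ref{as:1} the best response is unique. The request maximizes $V_n(x_n)-\pi_n^\top x_n-\frac\gamma2\|x_n\|^2$, and the other entries make the last five squares in \eqref{eq:pay} vanish. In particular,
\begin{equation}\label{eq:foc}
p_n=(\gamma+\alpha)x_n+\pi_n,\qquad p_n-\alpha x_n\in\partial V_n(x_n).
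\end{equation}
The second relation says that $b:=-p/(L-\alpha)$ belongs to $\partial h(x)$.

Along the path from $s^0=0$, set all sequences to zero for $i\le0$. The echoes in $s^{i-1}$ then equal the corresponding entries of $x^{i-2}$, $p^{i-2}$ and $p^{i-3}$. With $W=(\mathbf 1\mathbf 1^\top-I)/(N-1)$, the first relation in \eqref{eq:foc} becomes
\begin{equation}\label{eq:prec}
\begin{split}
(1-\tau)p^i={}&\tau(L-\alpha)(x^i-\rho^2x^{i-2})+\rho(2+\mu)W(p^{i-1}-\nu p^{i-2})\\
&-\rho^2(1-\mu^2+\tau)p^{i-2}+\mu\rho^3p^{i-3}.
\end{split}
\end{equation}
Condition (C1) gives $2\Theta=\mu I-(2+\mu)W$, so
\[
(I+2w\Theta+w^2)(1-\mu w)=I-(2+\mu)W(w-\mu w^2)+(1-\mu^2)w^2-\mu w^3 .
\]
Hence \eqref{eq:prec} is exactly \eqref{eq:rec} for $b=-p/(L-\alpha)$ and $a=x-b$. From an arbitrary initial profile, it holds for all $i\ge4$.

\begin{proposition}\label{prop:econ}
Under Assumption~\ref{as:1}, the NE of the mechanism \eqref{eq:pay} correspond one-to-one to the market-clearing prices, and each satisfies P2--P4. If Assumption~\ref{as:2} also holds, so does P1. For $N\ge4$, one can add to each $t_n$ a quadratic form in $s_{-n}$ so that $\sum_nt_n\equiv0$, without changing best responses or equilibrium payments.
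\end{proposition}
\begin{proof}
Let $E$ be the subspace of profiles at which all echoes are correct, $\sum_nx_n=0$, and $\lambda:=p_n-\alpha x_n$ is the same for all $n$. When the echoes are correct, the first relation in \eqref{eq:foc} holds for all $n$ exactly when \eqref{eq:fix} does. Since $a+\kappa b=x-p/\alpha$, this means $s\in E$. So $s$ is a NE if and only if $s\in E$ and $\lambda\in\partial V_n(x_n)$ for all $n$. Equivalently, $s\in E$, $x=x^o$ and $\lambda$ is a market-clearing price. This proves the correspondence and P2, and P1 in the smooth case.

On $E$ we have $\pi_n=\lambda-\gamma x_n$, hence $t_n=\lambda^\top x_n$. This gives P3. At a NE, concavity gives $V_n(x_n)-\lambda^\top x_n\ge V_n(0)$, which is P4.

Let $N\ge4$. The quadratic form $\sum_nt_n$ vanishes on $E$. It is therefore a linear combination of products of a scalar linear form defining $E$ with one coordinate of some message $s_m$. Apart from the components of $\sum_lx_l$, the defining forms can be chosen to involve two agents each. In a product that contains a component of $\sum_lx_l$, choose $n\ne m$ and write
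\[
\sum_lx_l=\Big(x'_n+\sum_{l\ne n}x_l\Big)+(x_n-x'_n).
\]
The first bracket does not involve $s_n$, the second involves two agents, and both vanish on $E$. Since $N\ge4$, every resulting product is independent of the message of some agent, and it vanishes on $E$. Subtract it, with its coefficient, from that agent's payment.
\end{proof}

\section{Stochastic Dynamic Stability}\label{sec:stab}
We analyze \eqref{eq:rec} with a residual, which covers both arbitrary initial messages and sampling errors. Let $(x^i,b^i)_{i\ge1}$ satisfy $b^i\in\partial h(x^i)$, put $a^i=x^i-b^i$, and extend all sequences by zero to $i\le0$. Let $d^i$ be the left-hand side of \eqref{eq:rec} in round $i$. Define
\[
u:=\tau a+(1-\mu w)b,\qquad r:=\tau a-(1-\mu w)b .
\]
Then $d=(I+w\Theta)u-(w\Theta+w^2)r$. Let $\Sigma=(I-\Theta^2)^{1/2}$, which exists by (C3), and define sequences $v$ and $\epsilon$ by
\begin{equation}\label{eq:state}
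\begin{pmatrix}u^i\\v^i\end{pmatrix}
=\rho\begin{pmatrix}\Theta&\Sigma\\\Sigma&-\Theta\end{pmatrix}
\begin{pmatrix}r^{i-1}\\v^{i-1}\end{pmatrix}+\begin{pmatrix}\epsilon^i\\0\end{pmatrix}.
\end{equation}
The second row says $(I+w\Theta)v=w\Sigma r$. Applying $I+w\Theta$ to the first row then gives $(I+w\Theta)\epsilon=d$, so
\begin{equation}\label{eq:eps}
\|\epsilon^i\|\le\sum_{j=1}^i\rho^{i-j}\|d^j\| .
\end{equation}

Put $b_n^o=-(\lambda^o+\alpha x_n^o)/(L-\alpha)$ and $a^o=x^o-b^o$. These satisfy \eqref{eq:fix}. The associated constants $u^o$, $r^o$ and $v^o:=\rho(I+\rho\Theta)^{-1}\Sigma r^o$ therefore satisfy \eqref{eq:state} with $\epsilon=0$. A tilde denotes the deviation from these constants. The block matrix in \eqref{eq:state} is orthogonal, so for every $S\ge0$,
\begin{equation}\label{eq:iso}
\big(\|\tilde u^i\|^2+\|\tilde v^i\|^2+S\big)^{1/2}\le\big(\rho^2\|\tilde r^{i-1}\|^2+\rho^2\|\tilde v^{i-1}\|^2+S\big)^{1/2}+\|\epsilon^i\| .
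\end{equation}

\begin{lemma}\label{lem:iss}
Under Assumptions~\ref{as:1} and~\ref{as:2}, for all $i\ge1$,
\[
\|\tilde x^i\|+\|\tilde b^i\|\le C\Lambda_i,\qquad\Lambda_i:=\rho^iD(V)+\sum_{j=1}^i(i-j+1)\rho^{i-j}\|d^j\| .
\]
\end{lemma}
\begin{proof}
Since $h$ is convex with a $1$-Lipschitz gradient,
\[
B(x,z):=h(x)-h(z)-\ip{\nabla h(z)}{x-z}-\tfrac12\|\nabla h(x)-\nabla h(z)\|^2\ge0
\]
for all $x,z$ \cite[Theorem 2.1.5]{nesterov}. Let $\Psi_i=B(x^o,x^i)$. Expanding the definitions gives
\[
\ip{\tilde a^i}{\tilde b^i}=\Psi_i+B(x^i,x^o),\qquad
\ip{\tilde a^i}{\tilde b^{i-1}}=\Psi_{i-1}+B(x^i,x^o)-B(x^i,x^{i-1}),
\]
the first for $i\ge1$ and the second for $i\ge2$. As $0\le\nu\le\rho^2$, for $i\ge2$ we obtain
\begin{equation}\label{eq:zf}
\|\tilde u^i\|^2-\|\tilde r^i\|^2=4\tau\ip{\tilde a^i}{\tilde b^i-\nu\tilde b^{i-1}}\ge4\tau(\Psi_i-\rho^2\Psi_{i-1}).
\end{equation}
This is a weighted off-by-one inequality of the kind used in \cite{lrp}. Let $\mathcal L_i=\|\tilde r^i\|^2+\|\tilde v^i\|^2+4\tau\Psi_i$. By \eqref{eq:zf}, and \eqref{eq:iso} with $S=4\tau\rho^2\Psi_{i-1}$,
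\[
\max\{\sqrt{\mathcal L_i},\ \|\tilde u^i\|\}\le\rho\sqrt{\mathcal L_{i-1}}+\|\epsilon^i\|,\qquad i\ge2 .
\]

In the first round, $\tau a^1+b^1=d^1$, $v^1=0$ and $0\le\Psi_1\le\ip{\tilde a^1}{\tilde b^1}$. All equilibrium constants have norm at most $CD(V)$. Hence $\|\tilde a^1\|$, $\|\tilde b^1\|$, $\|\tilde u^1\|$ and $\sqrt{\mathcal L_1}$ are at most $C\Lambda_1$. Together with \eqref{eq:eps}, this gives $\|\tilde u^i\|+\|\tilde r^i\|\le C\Lambda_i$ for all $i$.

Finally, $2\tau\tilde a^i=\tilde u^i+\tilde r^i$ and $2(\tilde b^i-\nu\tilde b^{i-1})=\tilde u^i-\tilde r^i$. Because $\nu\Lambda_{i-1}\le\mu\Lambda_i$ and $\mu<1$, induction gives $\|\tilde b^i\|\le C\Lambda_i$. The claim follows from $\tilde x=\tilde a+\tilde b$.
\end{proof}

\begin{theorem}\label{thm:conv}
Consider best-response play in the mechanism \eqref{eq:pay}.
\begin{enumerate}
\item[(a)] Under Assumptions~\ref{as:1} and~\ref{as:2}, the path from $s^0=0$ satisfies $\|x^i-x^o\|\le C\rho_*^iD(V)$. From any initial profile, $\|s^i-s^*\|=O(i\rho_*^i)$.
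\item[(b)] Under Assumption~\ref{as:1} alone, $\sum_i\|x^i-x^o\|^2<\infty$ from any initial profile.
\end{enumerate}
\end{theorem}
\begin{proof}
By \eqref{eq:prec}, $d^i=0$ for all $i$ if $s^0=0$, and for $i\ge4$ in general. Lemma~\ref{lem:iss} gives (a), since $p=-(L-\alpha)b$ and the echoes are delayed copies of $x$ and $p$.

For (b), let $\Psi_i=h(x^o)-h(x^i)-\ip{b^i}{x^o-x^i}\ge0$ and $\ell=(1-\rho)/(1+\rho)$. Fix $i\ge2$ and put
\[
f=\tilde b^i-\nu\tilde b^{i-1},\qquad g=\tilde b^i-\tilde b^{i-1},\qquad k=(1-\nu)\tilde x^i+\nu g=(1-\nu)\tilde a^i+f .
\]
Then $\tilde u^i=\ell k+(1-\ell)f$ and $\tilde r^i=\ell k-(1+\ell)f$, so
\[
\|\tilde u^i\|^2-\rho^2\|\tilde r^i\|^2=(1-\rho^2)\ell^2\|k\|^2+4\rho\ell\ip kf .
\]
The two identities preceding \eqref{eq:zf} remain true with subgradients if we drop the squared norm from $B$ and replace $\tilde a^i$ by $\tilde x^i$. Hence $\ip{\tilde x^i}f\ge\Psi_i-\Psi_{i-1}$. Also
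\[
2\ip gf=(1-\nu)\big(\|\tilde b^i\|^2-\|\tilde b^{i-1}\|^2\big)+(1+\nu)\|g\|^2 .
\]
Let $S_i=2\rho\tau(2\Psi_i+\nu\|\tilde b^i\|^2)\ge0$. Combining these relations,
\[
\|\tilde u^i\|^2-\rho^2\|\tilde r^i\|^2\ge S_i-S_{i-1}+(1-\rho^2)\ell^2\|k\|^2+2\rho\ell\nu\|g\|^2\ge S_i-S_{i-1}+c\|\tilde x^i\|^2 .
\]
The last step uses $(1-\nu)\tilde x^i=k-\nu g$. By \eqref{eq:iso}, the quantity $\mathcal M_i=\rho^2\|\tilde r^i\|^2+\rho^2\|\tilde v^i\|^2+S_i$ satisfies
\[
\mathcal M_i+c\|\tilde x^i\|^2\le\big(\sqrt{\mathcal M_{i-1}}+\|\epsilon^i\|\big)^2 .
\]
By \eqref{eq:eps}, $\sum_i\|\epsilon^i\|<\infty$. So $\mathcal M_i$ is bounded, and summing the last inequality proves (b).
\end{proof}

Proposition~\ref{prop:econ} and Theorem~\ref{thm:conv}(a) prove Theorem~\ref{thm:main}(a). Theorem~\ref{thm:conv}(b) shows that allocations still converge if the manager underestimates $L$ or the agents have private constraints.

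\begin{remark}[The cost of incentives]\label{rem:gap}
Lemma~\ref{lem:iss} uses only (C2) and (C3). These can also be met with $\mu=0$, $\theta=1$ and $\rho=q$, in which case \eqref{eq:state} is a Peaceman--Rachford iteration; compare \cite{gb,br}. A coordinator may run it if agents obediently respond to prices that depend on their own last request. The error is then $O(q^T)$. By \eqref{eq:root}, $\rho_*=q$ if and only if $N=2$, or $N=3$ and $\kappa\ge25$. In every other case, Theorem~\ref{thm:main}(b) shows that best response in a deterministic mechanism is strictly slower. For $N\ge4$ and $\kappa\to\infty$,
\[
1-\rho_*\sim\sqrt{\frac{3N}{(N-1)\kappa}},\qquad\text{whereas}\qquad1-q\sim\frac2{\sqrt\kappa}.
\]
\end{remark}

We now turn to the sampling model of \cite{gsk}. In round $i$, agent $n$ draws $Q_i$ fresh independent samples of a random vector $\xi_n$. It then plays a best response with $V_n$ replaced by the sample average of its satisfaction function $\psi_n(\cdot\,;\xi_n)$.

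\begin{assumption}\label{as:3}
Each $\psi_n(\cdot\,;\xi_n)$ is concave and differentiable on $\R^K$. For all $x_n$, we have $\mathbb E\nabla\psi_n(x_n;\xi_n)=\nabla V_n(x_n)$ and $\mathbb E\|\nabla\psi_n(x_n;\xi_n)-\nabla V_n(x_n)\|^2\le\sigma^2$.
\end{assumption}

\begin{theorem}\label{thm:stoch}
Under Assumptions~\ref{as:1}--\ref{as:3}, the sampled best-response path from $s^0=0$ satisfies
\[
\big(\mathbb E\|x^i-x^o\|^2\big)^{1/2}\le C\Big(\rho_*^iD(V)+\frac\sigma\alpha\sum_{j=1}^i\frac{(i-j+1)\rho_*^{i-j}}{\sqrt{Q_j}}\Big).
\]
If $Q_i\to\infty$, then $s^i\to s^*$ in mean square.
\end{theorem}
\begin{proof}
Write $\pi_n=\pi_n(s_{-n}^{i-1})$, and let $\hat x_n$ be the exact best request against it. Both are determined by earlier samples. The sampled objective is $\gamma$-strongly concave, and its gradient at $\hat x_n$ is the sampling error there. Hence $\mathbb E\|x_n^i-\hat x_n\|^2\le\sigma^2/(\gamma^2Q_i)$.

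The last five squares in \eqref{eq:pay} are still set to zero, so \eqref{eq:prec} holds. Take $b^i=\nabla h(x^i)$. Then
\[
\|p_n^i+(L-\alpha)b_n^i\|=\|\pi_n+\gamma x_n^i-\nabla V_n(x_n^i)\|\le(L+\gamma)\|x_n^i-\hat x_n\| .
\]
The residual $d^i$ is a fixed linear function of the discrepancies $b^j+p^j/(L-\alpha)$ for $i-3\le j\le i$. Lemma~\ref{lem:iss} and Minkowski's inequality give the stated bound for $\tilde x^i$ and for $\tilde b^i$. The bound tends to zero when $Q_i\to\infty$. So $x^i$, $p^i$ and their echoes converge in mean square.
\end{proof}

\section{A Lower Bound for All Deterministic Mechanisms}\label{sec:low}
We prove Theorem~\ref{thm:main}(b), keeping the parameters \eqref{eq:par}. Each valuation will be built from a chain of points, and in round $i$ an agent's best responses will depend only on the first $i$ of them.

Valuations that reveal one direction at a time follow the tradition of \cite{ny}. We borrow smooth extensions over a simplex from \cite{dt}, and random embeddings with a small tolerance from \cite{ws}. We use concentration of measure as in Milman's proof of Dvoretzky's theorem \cite{milman}. The ingredient specific to mechanisms is the chain below. An agent's next step may be correlated with its own previous point, but it is orthogonal to every point that the other agents can have reported.

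\subsection{A chain adapted to the flow of information}
Let $e_{n,j}$, for $n\in\mathcal N$ and $j\ge0$, be orthonormal vectors in a Hilbert space.

\begin{lemma}\label{lem:chain}
There are vectors $a_{n,j}\in\operatorname{span}\{e_{m,l}:l\le j\}$, $j\ge1$, with limits $a_n^*$ as $j\to\infty$, and vectors $b_n^*$, such that the steps $\Delta_{n,j}=a_{n,j+1}-a_{n,j}$ satisfy:
\begin{enumerate}
\item[(i)] $\Delta_{n,j}\perp a_{m,l}$ if $l\le j-2$, or if $l=j-1$ and $m\ne n$;
\item[(ii)] $\ip{\Delta_{n,j}}{a_{n,l}}\ge0$ for $l\le j$;
\item[(iii)] $\Delta_{n,j}\perp b_n^*$.
\end{enumerate}
Moreover, $a_n^*$ and $b_n^*$ are linear combinations of the $N$ vectors $\sum_{j\ge0}\rho^je_{m,j}$. The vectors $x_n^*:=a_n^*+b_n^*$ sum to zero, and $a_n^*+\kappa b_n^*$ does not depend on $n$. For some $c_0>0$ and all $T$, the component of $x_1^*$ along $\{e_{m,j}:j>T\}$ has norm $c_0\rho^T$.
\end{lemma}
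\begin{proof}
Define a matrix polynomial $\Gamma(z)=\Gamma_0+\Gamma_1z+\Gamma_2z^2$ by
\[
\Gamma(z)=\begin{cases}
(1+2\theta z+z^2)\Pi_\perp+(1-z)(\zeta-z/\zeta)\Pi,&\text{if }\mu=\rho,\\
(1+z)\Pi_\perp+\sqrt{N-1}\,(1-z)\Pi,&\text{if }\mu<\rho.
\end{cases}
\]
Here $\zeta>1$ solves $(\zeta+1/\zeta)^2=Z:=4+2N\rho+N/\rho$. Write $e_j=(e_{n,j})_{n\in\mathcal N}$, with $e_{-1}=e_{-2}=0$, and set
\[
a_j=\sum_{l=0}^j\rho^l(\Gamma_0e_l+\Gamma_1e_{l-1}+\Gamma_2e_{l-2}),\qquad
a^*=\Gamma(\rho)\sum_{l\ge0}\rho^le_l,\qquad
b^*=-(\Pi+\kappa^{-1}\Pi_\perp)a^* .
\]
Then $x^*=(1-1/\kappa)\Pi_\perp a^*$ and $a^*+\kappa b^*=(1-\kappa)\Pi a^*$. Since $\Pi_\perp\Gamma(\rho)$ is a positive multiple of $\Pi_\perp$, the statements after (iii) follow.

We have $\Delta_j=\rho^{j+1}(\Gamma_0e_{j+1}+\Gamma_1e_j+\Gamma_2e_{j-1})$, whose entries are orthogonal to those of $a_l$ for $l\le j-2$. The matrices of inner products of $\Delta_j$ with $a_{j-1}$, $a_j$ and $-b^*$ are $\rho^{2j}$ times, respectively,
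\begin{gather*}
M_1=\Gamma_2\Gamma_0,\qquad M_2=\Gamma_2\Gamma_0+\rho\Gamma_1(\Gamma_0+\Gamma_2),\\
M_3=(\Gamma_2+\rho\Gamma_1+\rho^2\Gamma_0)\,\Gamma(\rho)\,(\Pi+\kappa^{-1}\Pi_\perp).
\end{gather*}
These are combinations of $\Pi$ and $\Pi_\perp$, so each has a constant diagonal. It suffices to show that $M_1\in\{0,I\}$ and $\operatorname{tr}M_2=\operatorname{tr}M_3=0$.

If $\mu=\rho$, then $M_1=I$. By (C1) and (C2),
\begin{align*}
\operatorname{tr}M_2&=N+4(N-1)\theta\rho-\rho Z=N+4\rho+2N\rho^2-\rho Z=0,\\
\frac{\operatorname{tr}M_3}{(1-\rho)^2}&=(N-1)(1+2\theta\rho+\rho^2)+(1+\rho)^2-\rho Z=N+4\rho+2N\rho^2-\rho Z=0 .
\end{align*}
If $\mu<\rho$, then $\theta=1$ and $\kappa=(1+\rho)^2/(1-\rho)^2$. Now $M_1=0$, $\operatorname{tr}M_2=\rho[(N-1)-(N-1)]=0$, and
\[
\operatorname{tr}M_3=\rho(N-1)\big[(1+\rho)^2/\kappa-(1-\rho)^2\big]=0 .\qedhere
\]
\end{proof}

\subsection{Random valuations}
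Fix a mechanism and $T\ge1$. We use three tolerances,
\begin{equation}\label{eq:tol}
\delta=c_1\rho^{2T}/T,\qquad\delta'=c_2\delta^2/T,\qquad\eta=c_3\delta'^2 .
\end{equation}
The numbers $c_1,c_2,c_3\in(0,\frac12]$ will be chosen small in terms of $N$ and $\kappa$. The constants in the estimates below do not depend on them, except for the constant in the requirement on $K$.

Let $A_{n,j}=a_{n,j}$ for $j\le T$, and $A_{n,T+1}=a_n^*$. Add orthonormal vectors $f_1,\dots,f_T$, orthogonal to all $e_{n,j}$. They give an agent uninformative directions in which to move when a nonconvex payment pushes it outward. Let $\HH$ be spanned by the $f_j$, the $e_{n,j}$ with $j\le T$, and the $N$ \emph{tails} $\sum_{j>T}\rho^je_{n,j}$. This space has dimension at most $CT$ and contains all $A_{n,j}$ and $b_n^*$. Fix a constant $R\ge1$, independent of $T$, such that these vectors have norm at most $R/2$.

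Let $\Omega$ be the set of pairs $\vartheta=(\omega,\beta)$, where $\omega\in\R^{T+1}$ is a probability vector and $\beta\in\R^T_{\ge0}$. For $1\le i\le T$, let $\Omega_i$ be the subset on which $\omega_j$ and $\beta_j$ vanish for all $j>i$. Define the linear maps
\[
z_n(\vartheta)=\sum_j\omega_jA_{n,j}+\sum_j\beta_jf_j,\qquad
\varphi(\vartheta)=\delta\sum_jj\omega_j+\delta'\sum_jj\beta_j .
\]
Let $G:\HH\to\R^K$ have independent $\mathcal N(0,1/K)$ entries in an orthonormal basis. Round each $GA_{n,j}$ and $Gf_j$ to a fixed lattice, with error at most $\eta/T$. Let $\hat z_n(\vartheta)$ be the same linear combination of the rounded vectors. Since $\sum_j\beta_j\le T\|z_n(\vartheta)\|$,
\begin{equation}\label{eq:round}
\|\hat z_n(\vartheta)-Gz_n(\vartheta)\|\le\eta\,(1+\|z_n(\vartheta)\|),\qquad\vartheta\in\Omega .
\end{equation}
Rounding serves only to avoid measurability assumptions on the mechanism.

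Let $\chi(z)=\frac12(\|z\|-R)_+^2$, and let $H(x)=\frac12\|x\|^2-\chi(x)$ be the Huber function. Both are convex with $1$-Lipschitz gradients, and $H$ is $R$-Lipschitz. Define
\begin{equation}\label{eq:hard}
\begin{split}
h_n(x)&=\min_{\vartheta\in\Omega}\big\{H(x-\hat z_n(\vartheta))+\chi(z_n(\vartheta))+\varphi(\vartheta)\big\},\\
V_n(x)&=-\tfrac\alpha2\|x\|^2-(L-\alpha)\big(h_n(x)-h_n(0)\big).
\end{split}
\end{equation}
The minimum is attained because the objective is coercive in $\beta$. The function $h_n$ is $R$-Lipschitz, and it is convex because the objective is jointly convex. Also, $\frac12\|x\|^2-h_n(x)$ is a supremum of convex functions. Hence $\nabla h_n$ exists and is $1$-Lipschitz, and $V_n\in\mathcal V$. Define the \emph{truncated valuation} $V_n^i\in\mathcal V$ in the same way, with $\Omega_i$ in place of $\Omega$.

Define an auxiliary path by letting $\bar s^0=s^0$, and letting $\bar s_n^i$ be the selected best response to $\bar s_{-n}^{i-1}$ under $V_n^i$. By induction, $\bar s_n^i$ is a function of the rounded images of $a_{n,i}$, of all $a_{m,l}$ with $l\le i-1$, and of $f_1,\dots,f_i$. Therefore $\bar s_{-n}^{i-1}$ is a function of the rounded images of the vectors that define
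\[
\HH_{n,i}:=\operatorname{span}\big(\{a_{m,l}:l\le i-2\}\cup\{a_{m,i-1}:m\ne n\}\cup\{f_l:l\le i-1\}\big),
\]
where vectors with time index below $1$ are omitted. The vector $a_{n,i-1}$ is absent from this list. This is where the proof uses the structure of a game.

All that matters about agent $n$'s options in round $i$ is the function
\[
\Phi_{n,i}(z):=\sup_{s_n\in\mathcal S_n}\Big\{-\frac{t_n+\frac\alpha2\|y_n\|^2}{L-\alpha}-H(y_n-z)\Big\},\qquad z\in\R^K,
\]
where $t_n$ and $y_n$ are evaluated at $(s_n,\bar s_{-n}^{i-1})$. It is finite because best responses exist for all valuations in $\mathcal V$. It is $R$-Lipschitz, and $\Phi_{n,i}(z)+\frac12\|z\|^2$ is convex, being a supremum of convex functions.

\begin{lemma}\label{lem:good}
If $K\ge C\rho^{-17T}$, then with probability greater than $1/2$ both of the following hold.
\begin{enumerate}
\item[(E1)] $|\ip{Gz}{Gz'}-\ip z{z'}|\le\eta\|z\|\|z'\|$ for all $z,z'\in\HH$.
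\item[(E2)] $|\Phi_{n,i}(Gz)-\Phi_{n,i}(Gz')|\le\eta$ for all $n$, all $i\le T$, and all $z,z'\in\HH$ with $\|z\|=\|z'\|\le10R$ and $z-z'\perp\HH_{n,i}$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use two standard facts \cite[Theorems 4.6.1 and 5.2.2]{vershynin}. First, (E1) has probability at least $0.9$ when $K\ge C\eta^{-2}\dim\HH$. Second, a $1$-Lipschitz function of a $\mathcal N(0,I_K/K)$ vector deviates from its mean by more than $t$ with probability at most $2e^{-cKt^2}$.

Fix $n$ and $i$, and let $P$ be the orthogonal projection onto $\HH_{n,i}$. Condition on $GP$. This determines $\Phi=\Phi_{n,i}$, which is one of countably many functions, and $G(I-P)$ is independent of $GP$. Given $GP$, the vector $Gz$ equals $GPz$ plus $\|z-Pz\|$ times a $\mathcal N(0,I_K/K)$ vector. So the conditional mean $\bar\Phi(z)$ of $\Phi(Gz)$ depends on $z$ only through $Pz$ and $\|z\|$. For $\|z\|\le10R$,
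\[
\mathbb P\big(|\Phi(Gz)-\bar\Phi(z)|>\eta/5\big)\le2e^{-cK\eta^2}.
\]
Take an $\eta/(20R)$-net of the ball of radius $10R$ in $\HH$, with at most $(C/\eta)^{CT}$ points. If $K\ge CT\eta^{-2}\log(1/\eta)$, then with probability at least $0.9$ the deviation is at most $\eta/5$ at every net point, for all $n$ and $i$.

Under (E1) we have $\|G\|\le2$, so $\Phi\circ G$ and $\bar\Phi$ are $3R$-Lipschitz. The deviation is then at most $\eta/2$ on the whole ball, which implies (E2). By \eqref{eq:tol}, the required dimension is at most $CT^{14}\rho^{-16T}\le C\rho^{-17T}$.
\end{proof}

\subsection{Best responses reveal one point per round}
Real-valued messages have infinite precision, so an approximate statement would not suffice here. We show that the later points of the chain have no influence at all.

\begin{lemma}\label{lem:same}
For small enough $c_2$ and $c_3$, if (E1) and (E2) hold, then the best-response path for the valuations \eqref{eq:hard} satisfies $s^i=\bar s^i$ for all $i\le T$.
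\end{lemma}
\begin{proof}
Fix $n$ and $i\le T$, and drop these subscripts. Let
\[
F(\vartheta)=\Phi(\hat z(\vartheta))-\chi(z(\vartheta))-\varphi(\vartheta).
\]
This function is continuous and tends to $-\infty$ as $\|\beta\|\to\infty$, so it attains its maximum on $\Omega$. By \eqref{eq:hard}, finding a best response to $\bar s_{-n}^{i-1}$ is a joint maximization over $(s_n,\vartheta)\in\mathcal S_n\times\Omega$, and $F$ is the result of maximizing over $s_n$ first.

We show that all maximizers of $F$ lie in $\Omega_i$. The joint problem then has the same value and the same solutions on $\mathcal S_n\times\Omega$ and on $\mathcal S_n\times\Omega_i$. So $V_n$ and $V_n^i$ have the same set of best responses, and the lemma follows by induction on $i$.

\emph{Step 1: maximizers are bounded.} The point with $\omega_1=1$ and $\beta=0$ minimizes $\varphi$ and has $\chi=0$. Compare a maximizer $\vartheta$ with this point. By (E1) and \eqref{eq:round}, $\|\hat z\|\le3\|z\|+1$ on $\Omega$. Since $\Phi$ is $R$-Lipschitz, we get $\chi(z(\vartheta))\le R(3\|z(\vartheta)\|+4R)$, and hence
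\begin{equation}\label{eq:bdd}
\|z(\vartheta)\|\le9R .
\end{equation}
The same argument, with $-H(x-\cdot)$ in place of $\Phi$, applies to the minimizers in \eqref{eq:hard}.

\emph{Step 2: moving weight back is profitable.} Let $\vartheta=(\omega,\beta)\in\Omega$ be any point with $\|z(\vartheta)\|\le10R$. Obtain $\omega'$ by moving all weights $\omega_j$ with $j>i$ to the index $i$. Put $A=\sum_j\omega_jA_{n,j}$ and $A'=\sum_j\omega'_jA_{n,j}$. Then $A-A'$ is a convergent nonnegative combination of the steps $\Delta_{n,j}$ with $j\ge i$. By Lemma~\ref{lem:chain}(i), it is orthogonal to $\HH_{n,i}$. By Lemma~\ref{lem:chain}(ii), $\ip{A-A'}{A'}\ge0$, so $\|A\|\ge\|A'\|$.

Let $\beta'_j=\beta_j$ for $j<i$, let $\beta'_j=0$ for $j>i$, and set
\[
\beta'_i=\Big(\sum_{j\ge i}\beta_j^2+\|A\|^2-\|A'\|^2\Big)^{1/2}\le\sum_{j\ge i}\beta_j+R\,\mathbf 1[\omega\ne\omega'] .
\]
Then $\vartheta'=(\omega',\beta')$ belongs to $\Omega_i$. It satisfies $\|z(\vartheta')\|=\|z(\vartheta)\|$ and $z(\vartheta)-z(\vartheta')\perp\HH_{n,i}$. Thus the $\chi$ term of $F$ is unchanged. By (E2) and \eqref{eq:round}, the $\Phi$ term changes by at most $C\eta$. Accounting for the change in $\varphi$ gives
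\begin{equation}\label{eq:retract}
\max_\Omega F\ \ge\ F(\vartheta)+\delta\sum_{j>i}\omega_j+\delta'\sum_{j>i}\beta_j-\delta'TR\,\mathbf 1[\omega\ne\omega']-C\eta .
\end{equation}

\emph{Step 3: later weights vanish exactly.} Let $\vartheta$ maximize $F$, and let $\mathbf e_j$ denote a coordinate vector. Consider a direction $g=(\mathbf e_j-\omega,0)$ with $\omega_j>0$, or $g=(0,\mathbf e_j)$ with $\beta_j>0$. In both cases $\vartheta+tg\in\Omega$ for $t\in[0,1]$ and for all sufficiently small $t<0$. The norms of $z(g)$ and $\hat z(g)$ are bounded by a constant, so $t\mapsto F(\vartheta+tg)+C_1t^2$ is convex for a constant $C_1\ge1$. Since $t=0$ is a two-sided local maximum of $F(\vartheta+tg)$, the only subgradient of this convex function at $0$ is $0$. Therefore
\begin{equation}\label{eq:flat}
F(\vartheta+tg)\ge\max_\Omega F-C_1t^2,\qquad t\in[0,1].
\end{equation}
By \eqref{eq:bdd} and $\|z(g)\|\le R$, inequality \eqref{eq:retract} applies to $\vartheta+tg$.

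Suppose $\omega_j>0$ for some $j>i$, and use the first direction. The $j$th weight of $\vartheta+tg$ is at least $t$. So \eqref{eq:retract} and \eqref{eq:flat} give
\[
\delta t-C_1t^2\le\delta'TR+C\eta .
\]
At $t=\delta/(2C_1)$, the left side is $\delta^2/(4C_1)$. By \eqref{eq:tol}, the right side is at most $Cc_2\delta^2$. This is impossible for small $c_2$. Hence $\omega_j=0$ for all $j>i$.

Suppose now that $\beta_j>0$ for some $j>i$, and use the second direction. The indicator in \eqref{eq:retract} is zero, so $\delta't-C_1t^2\le C\eta=Cc_3\delta'^2$. At $t=\delta'/(2C_1)$, this is impossible for small $c_3$. Thus $\vartheta\in\Omega_i$.
\end{proof}

\subsection{Location of the optimum and completion of the proof}
\begin{lemma}\label{lem:opt}
If (E1) holds, the valuations \eqref{eq:hard} satisfy $\sum_n\|x_n^o-Gx_n^*\|^2\le Cc_1\rho^{2T}$ and $D(V)\le C$.
\end{lemma}
\begin{proof}
Let $\bar x_n=Gx_n^*$ and $\bar b_n=Gb_n^*$, so $\|\bar b_n\|\le R$. Taking $\omega_{T+1}=1$ and $\beta=0$ in \eqref{eq:hard} gives
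\[
h_n(\bar x_n)\le\tfrac12\|\bar b_n\|^2+CT\delta .
\]
By Lemma~\ref{lem:chain}(iii), $\ip{b_n^*}{z_n(\vartheta)}=\ip{b_n^*}{a_n^*}$ for all $\vartheta\in\Omega$. At a minimizer in \eqref{eq:hard}, relations (E1), \eqref{eq:round} and \eqref{eq:bdd} therefore give $\ip{\bar b_n}{\hat z_n(\vartheta)}\le\ip{\bar b_n}{Ga_n^*}+C\eta$. The tangent of $H$ at $\bar b_n$ gives $H(z)\ge\ip{\bar b_n}z-\frac12\|\bar b_n\|^2$. It follows that for all $x\in\R^K$,
\[
h_n(x)\ge\tfrac12\|\bar b_n\|^2+\ip{\bar b_n}{x-\bar x_n}-C\eta\ge h_n(\bar x_n)+\ip{\bar b_n}{x-\bar x_n}-CT\delta .
\]
The vector $\bar\lambda=-\alpha G(a_n^*+\kappa b_n^*)$ does not depend on $n$, and the last inequality reads
\[
V_n(x)\le V_n(\bar x_n)+\ip{\bar\lambda}{x-\bar x_n}-\tfrac\alpha2\|x-\bar x_n\|^2+C\alpha T\delta .
\]
Set $x=x_n^o$ and sum over $n$. Both $x^o$ and $\bar x$ are feasible, and $x^o$ is optimal. Hence $\|x^o-\bar x\|^2\le CT\delta=Cc_1\rho^{2T}$, and in particular $\|x^o\|\le C$. Finally, $\lambda^o=-\alpha x_n^o-(L-\alpha)\nabla h_n(x_n^o)$ and $\|\nabla h_n\|\le R$, so $D(V)\le C$.
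\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $J$ be the reflection of $\HH$ that negates the tails and fixes their orthogonal complement. The maps $G$ and $GJ$ have the same distribution. By Lemma~\ref{lem:good}, there is a realization for which both satisfy (E1) and (E2).

The two maps yield the same truncated valuations, and so the same profile $\bar s^T$. By Lemma~\ref{lem:same}, the mechanism makes the same allocation in round $T$ for the two valuation profiles. By Lemma~\ref{lem:chain} and (E1),
\[
\|Gx_1^*-GJx_1^*\|\ge\tfrac12\|x_1^*-Jx_1^*\|=c_0\rho^T .
\]
For small $c_1$, Lemma~\ref{lem:opt} shows that the two optimal allocations are at least $c_0\rho^T/2$ apart. So the error is at least $c_0\rho^T/4$ for one of the two profiles, and that profile has $D(V)\le C_2$ for a constant $C_2$.

It remains to normalize $D(V)$. Given a mechanism $(y,t)$, apply this conclusion to $(C_2y,C_2^2t)$, and replace each resulting $V_n$ by $V_n(C_2\,\cdot)/C_2^2\in\mathcal V$. In the original mechanism, these valuations produce the same path of messages. They have $D(V)\le1$, and the error is at least $c_0\rho^T/(4C_2)$.
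\end{proof}

\section{Numerical Illustration}
Table~\ref{tab:num} evaluates \eqref{eq:rho} and three benchmarks that assume obedient agents. All entries are values of closed-form worst-case rates, not simulation results. The first two benchmarks adjust a common linear price by applying the gradient method or the triple momentum method \cite{tm} to the dual of \eqref{eq:prob}. The third is the coordinator of Remark~\ref{rem:gap}.

\begin{table}[ht]
\centering\small
\caption{Error reduction factor per round (smaller is faster).}\label{tab:num}
\begin{tabular}{|l|c|c|c|}
\hline
&$\kappa=10$&$\kappa=100$&$\kappa=1000$\\\hline
Gradient price adjustment, $(\kappa-1)/(\kappa+1)$&0.8182&0.9802&0.9980\\\hline
Price adjustment with momentum, $1-1/\sqrt\kappa$&0.6838&0.9000&0.9684\\\hline
Optimal mechanism, $N=50$&0.5856&0.8428&0.9466\\\hline
Optimal mechanism, $N=4$&0.5461&0.8231&0.9393\\\hline
Peaceman--Rachford coordinator, $q$&0.5195&0.8182&0.9387\\\hline
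\end{tabular}
\end{table}

By (C2), $\kappa(1-\rho_*)^2>1$, so $\rho_*<1-1/\sqrt\kappa$ for all $N$ and $\kappa$. Thus best response in the mechanism \eqref{eq:pay} has a better worst-case rate than either price-adjustment scheme. For $N=50$ and $\kappa=1000$, it asymptotically needs about $27$ times fewer rounds than gradient price adjustment.

\section{Conclusion}
For smooth strongly concave valuations and fully allocated resources, we determined the optimal dimension-free rate of simultaneous best response over all deterministic mechanisms with valuation-independent tie-breaking. A quadratic payment function attains it. Uniqueness of equilibrium, budget balance and individual rationality do not slow learning. The inability to condition an agent's price on its own last message does, for every $N\ge4$.

The optimal rate remains open for a fixed small number of resources and for capacity constraints that may be slack. We also do not know whether the rate $\rho_*$ can be reached with the $2K$ numbers per agent used in \cite{gsk}.

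\end{document}
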